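# On stochastic imitation dynamics in concave and generic potential population games over undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic imitation dynamics are studied for $n$ players who observe only their neighbors in a connected undirected graph and whose rewards depend on the action frequencies in the whole population. Contact rates are assumed symmetric, or reversible and nearly balanced. The potential of the game is assumed concave, convex, or analytic and subject to a condition met by almost every polynomial. No expansion or mixing property of the graph is required. For independent random initial actions of full support, the population is proved to come near a Nash equilibrium within a time that does not depend on $n$, uniformly over all connected graphs that are regular or have bounded average degree. For concave potentials it then stays near the equilibria for a time exponential in $n$. On every connected graph and from every initial profile, for nondegenerate games and positive, responsive imitation rules, the population is proved to settle for an exponentially long time near an evolutionarily stable state of the game restricted to the surviving actions.

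## I. Introduction

Imitation is a learning mechanism that needs almost no information: a player compares rewards with another player and sometimes copies that player's action [1], [2]. Zino, Como, and Fagnani [3] considered the broad class of rules in which, of any two actions, the better one is copied more often. They studied the resulting differential equation for potential games in a fully mixed population. They also proposed two further problems: to let the players interact on a general network, and to treat the underlying stochastic process.

These problems have so far been addressed separately. In [4], the stochastic process is studied on the complete graph, where it lingers near evolutionarily stable states for exponentially long times. Simulations in [4] suggest the same behavior on square lattices and Erdős–Rényi graphs, and a proof is left open. In [5], the network is a fixed finite collection of infinite, fully mixed communities. The dynamics is then deterministic, and convergence to a Nash equilibrium is obtained when the equilibria are isolated and fully supported. Dynamic communities are considered in [6], and a related two-state diffusion model on large graphs in [7]. Bounds that do not depend on the topology are known for the spread of innovations in local coordination games [8], [9], but there players may adopt actions that no neighbor uses.

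This paper treats the stochastic process on the graph itself, with any number of actions. We assume that contact rates are symmetric, or reversible and nearly balanced. We also assume that the game is *tame* (Definition 4). Tame games include all games with a concave potential and almost every game with a polynomial potential. We prove three results.

- **Theorem 8.** On every connected graph and from every initial profile, the potential is almost nondecreasing over an exponentially long horizon. For all but $O(n^2)$ units of this time, the population is near a Nash equilibrium of the game restricted to the actions still in use.
- **Theorem 11.** Suppose that the initial actions are independent and of full support, and that no player is much less active than average. Then the population comes near a Nash equilibrium of the *unrestricted* game within a time independent of the size and shape of the network, and all its large-population limits converge to the set of Nash equilibria. For concave potentials, it remains near this set for an exponentially long time.
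- **Theorem 13.** For nondegenerate games, responsive rules, and polynomially small imbalance, the population settles in subexponential time near one evolutionarily stable state of the restricted game. It stays there for an exponentially long time. This covers the examples simulated in [4].

The usual method, approximation by a differential equation [10], is not available, because on a sparse graph the action frequencies obey no closed equation. Nor is the potential a submartingale: many links between almost tied actions can produce noise that outweighs the drift from a few links across a bottleneck. We retain only one property of the process, namely that a set of actions which outperforms all others can hardly lose mass. The key result, Lemma 7, shows that this property alone permits only a bounded number of significant changes in the rewards, however long the process runs.

Several ingredients are borrowed. The pairing of opposite switches along a link underlies the isothermal theorem for constant fitness [11], which does not extend to games in general [12]. Weighting players by a reversible measure is standard for voter models [13]. Our chains are modeled on Conley's pseudo-orbits [14], and counting small cuts through sparse spanning subgraphs follows an idea of Karger [15].

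Section II introduces the model. Section III contains the main results, Section IV applies them, and Section V lists what remains open. Two proofs are deferred to the Appendix.

Throughout, $\|\cdot\|$ is the $\ell^1$ norm, and distances refer to it. For a matrix, $|\cdot|$ is the largest absolute value of an entry. We write $x_I=\sum_{i\in I}x_i$. Constants, and the threshold implicit in "for large $n$", may depend on the game, the imitation rule, and the named parameters. They never depend otherwise on the network or on the initial profile.

## II. Population Games and Imitation Dynamics on Networks

Let $\mathcal A$ be a set of $m\ge2$ actions, $\mathcal X$ the simplex of probability vectors on $\mathcal A$, and $r:\mathcal X\to\mathbb R^{\mathcal A}$ a Lipschitz reward function. For nonempty $S\subseteq\mathcal A$, let $\mathcal X_S$ be the face of vectors supported in $S$, and put
$$
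\begin{aligned}
\mathcal N_S&=\{x\in\mathcal X_S:\ x_i>0\Rightarrow r_i(x)\ge r_j(x)\ \ \forall j\in S\},\\
\mathcal M_S&=\{x\in\mathcal X_S:\ r_i(x)=r_j(x)\ \ \forall i,j\in S\}\subseteq\mathcal N_S .
\end{aligned}
$$
The set of Nash equilibria is $\mathcal N=\mathcal N_{\mathcal A}$, and the set of critical configurations is $\mathcal Z=\bigcup_S\mathcal N_S$. A point $\bar x\in\mathcal Z$ with support $S$ is *evolutionarily stable on its support* if $(x-\bar x)\cdot r(x)<0$ for all $x\in\mathcal X_S\setminus\{\bar x\}$ near $\bar x$.

Let $\Delta(x)$ be the matrix of differences $\Delta_{ij}(x)=r_j(x)-r_i(x)$. The *lead* of a nonempty proper subset $I\subset\mathcal A$ is
$$\Gamma_I(x)=\min_{i\in I}r_i(x)-\max_{j\notin I}r_j(x).$$
It satisfies $|\Gamma_I(x)-\Gamma_I(y)|\le|\Delta(x)-\Delta(y)|$. We call $I$ a *leading set* at $x$ if $\Gamma_I(x)>0$. The leading sets at a point are nested.

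The players are the $n$ nodes of a connected, undirected, simple graph with node set $V$ and degrees $d_u$. Player $u$ contacts a neighbor $v$ at rate $W_{uv}$, and $W_{uv}=0$ for non-neighbors.

**Definition 1 (Networks).** For $\kappa\ge1$, these data form a *$\kappa$-network* if:

1. $\sum_{u,v}W_{uv}\le n$, and $W_{uv}\ge1/(\kappa n)$ for all neighbors $u,v$;
2. there is a probability vector $\pi$ on $V$, with $1/\kappa\le n\pi_u\le\kappa$, such that $Q_{uv}=\pi_uW_{uv}$ is symmetric.

The *imbalance* is $\theta=\sum_u|\pi_u-1/n|$. The network is *active* if $W_{uv}\ge1/(\kappa d_u)$ for all neighbors $u,v$.

**Example 1 (Link-based contacts).** Let $W_{uv}=1/\bar d$ on every link, where $\bar d$ is the average degree. Every connected graph is then a $\kappa$-network with $\theta=0$, for every $\kappa\ge1$. It is active if $\bar d\le\kappa d_{\min}$. This includes all connected regular graphs. It also includes all connected graphs of average degree at most $\kappa$, however heterogeneous their degrees.

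**Example 2 (Node-based contacts).** Let $W_{uv}=1/d_u$, as in [4]. This is an active $\kappa$-network for $\kappa=d_{\max}/d_{\min}$, with $\pi_u=d_u/(n\bar d)$ and $\theta=\frac1n\sum_u|d_u/\bar d-1|$. Thus $\theta=0$ for regular graphs and $\theta=O(n^{-1/2})$ for the square grid. For Erdős–Rényi graphs with a fixed link probability, $\theta=O(\sqrt{\log n/n})$ with high probability.

**Definition 2 (Imitation dynamics).** An *imitation rule* is a family of Lipschitz functions $f_{ij}:\mathcal X\to[0,1]$ satisfying the sign condition of [3],
$$\operatorname{sgn}\big(f_{ij}(x)-f_{ji}(x)\big)=\operatorname{sgn}\Delta_{ij}(x).\tag{1}$$
Contacts occur according to independent Poisson processes of rates $W_{uv}$, independent of the initial profile. When a player using $i$ contacts a player using $j$, the former switches to $j$ with probability $f_{ij}(X)$. Here $X=X(t)\in\mathcal X$ is the vector of action frequencies. Its support $S(t)$ can only shrink over time.

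For $\eta\in(0,1]$, let $\beta(\eta)$ be the minimum of $f_{ij}(x)-f_{ji}(x)$ over all $i,j,x$ with $\Delta_{ij}(x)\ge\eta$, and let $\beta(\eta)=1$ if there are none. By (1) and compactness, $\beta(\eta)>0$.

A rule is *responsive* if all $f_{ij}$ are positive and $\beta(\eta)\ge c_0\eta^\lambda$ for some $c_0>0$ and $\lambda\ge1$. The arctangent rule of [3] and the logistic rule $f_{ij}=(1+e^{-K_{ij}\Delta_{ij}})^{-1}$, with $K_{ij}>0$, are responsive with $\lambda=1$. Responsiveness is needed only for Lemma 12 and Theorem 13.

Let $U_I(t)$ be the set of players using an action in $I$. For sets of players, write
$$Q(B,B')=\sum_{u\in B,\,v\in B'}Q_{uv},\qquad \partial B=Q(B,V\setminus B).$$
The following properties hold in every game and are proved in the Appendix.

**Lemma 3.** *Let $\eta\in(0,1]$, $\beta=\beta(\eta)$, and $\sigma=\beta/(4\kappa)$. Consider any $\kappa$-network and any initial profile.*

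*(i) Fix $I$, $B\subseteq V$, $s\ge0$, and $b>0$. With probability at least $1-e^{-\sigma bn}$,*
$$\pi(U_I(t)\cap B)\ge\pi(U_I(s)\cap B)-2(t-s)\,\partial B-b$$
*for all $t\ge s$ such that $\Gamma_I(X)\ge\eta$ throughout $[s,t]$.*

*(ii) For every $H>0$ there is an event $\mathcal E(\eta,H)$, of probability at least $1-2^m(1+nH)e^{-\sigma\eta n/2}$, on which the following holds. Whenever $\Gamma_I(X)\ge\eta$ throughout $[s,t]\subseteq[0,H]$,*
$$X_I(t)\ge X_I(s)-\theta-\frac\eta2,\qquad \int_s^t\partial U_I(t')\,dt'\le\frac3\beta.\tag{2}$$
*If in addition $S(t)$ meets both $I$ and its complement, then*
$$t-s\le3\kappa^2n^2/\beta.\tag{3}$$

## III. Asymptotic Behavior for Potential Population Games on Networks

From now on the game has a *potential* [16]. This is a $C^1$ function $\Phi$ on $\mathcal X$ whose derivative at $x$, in any direction $z$ with $\sum_iz_i=0$, equals $r(x)\cdot z$.

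For $\bar x\in\mathcal X$, define
$$
\begin{aligned}
\mathcal T_{\bar x}&=\{x\in\mathcal X:\ r_i(x)=r_j(x)\text{ whenever }r_i(\bar x)=r_j(\bar x)\},\\
\mathcal C_{\bar x}&=\{x\in\mathcal T_{\bar x}:\ x_I=\bar x_I\text{ for every leading set }I\text{ at }\bar x\}.
\end{aligned}
$$
Thus $\mathcal C_{\bar x}$ consists of the ways to redistribute mass among tied actions so that they remain tied.

To a partition of a set $S\subseteq\mathcal A$ we attach the space $L$ of vectors in $\mathbb R^S$ that sum to zero on each class. A homogeneous polynomial of degree at least two on $\{z\in\mathbb R^S:\sum_iz_i=0\}$ is *nonsingular* if, for every partition, its restriction to the complexification of $L$ has no critical point other than $0$. For a quadratic form, this means that all these restrictions are nondegenerate.

**Definition 4.** A potential game is *tame* if at least one of the following holds:

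- (a) $\Phi$ is concave or convex;
- (b) $\Phi$ is real analytic in a neighborhood of $\mathcal X$, and every set $\mathcal C_{\bar x}$ is finite.

It is *nondegenerate* if (b) holds, $\mathcal Z$ is finite, and each $\bar x\in\mathcal Z$, with support $S$, satisfies two conditions:

- no action outside $S$ is tied at $\bar x$ with the actions in $S$;
- if $|S|\ge2$, the first nonzero homogeneous term in the Taylor expansion of $\Phi-\Phi(\bar x)$ on $\mathcal X_S$ at $\bar x$ is nonsingular.

These conditions are generic, as the next lemma shows. Its proof is in the Appendix.

**Lemma 5.** *A polynomial potential whose part of highest degree is nonsingular satisfies (b). For each $p\ge2$, Lebesgue-almost every polynomial potential of degree at most $p$ defines a nondegenerate game.*

### A. Almost monotonicity of the potential

We begin by comparing the potential at nearby points.

**Lemma 6.** *Let the game be tame and $\bar x\in\mathcal X$. There are a compact set $\mathcal K\ni\bar x$, on which $\Phi$ and $\Delta$ are constant, and a neighborhood $\mathcal D$ of $\mathcal K$ in $\mathcal X$ with the following property. If $x\in(\mathcal T_{\bar x}\cap\mathcal D)\setminus\mathcal K$ and*
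$$x_I\ge\bar x_I\quad\text{for every leading set }I\text{ at }\bar x,\tag{4}$$
*then $\Phi(x)>\Phi(\bar x)$. In case (b) one can take $\mathcal K=\{\bar x\}$.*

*Proof.* Sums over $I$ range over the leading sets at $\bar x$. Put
$$\mu(x)=\sum_I|x_I-\bar x_I|,\qquad R(x)=\Phi(x)-\Phi(\bar x)-r(\bar x)\cdot(x-\bar x),$$
and let $\gamma>0$ be a lower bound for the positive leads at $\bar x$. Under (4), summation by parts gives
$$r(\bar x)\cdot(x-\bar x)=\sum_I\Gamma_I(\bar x)(x_I-\bar x_I)\ge\gamma\mu(x).$$
Take $\mathcal K=\mathcal C_{\bar x}$ in case (a) and $\mathcal K=\{\bar x\}$ in case (b). In both cases $\mu>0$ on $\mathcal T_{\bar x}\setminus\mathcal K$ near $\mathcal K$. It remains to show that $\Phi$ and $\Delta$ are constant on $\mathcal K$, and that $R(x)=o(\mu(x))$ as $x\in\mathcal T_{\bar x}$ approaches $\mathcal K$.

*Case (a).* Let $\Phi$ be concave; the convex case is symmetric. For $x\in\mathcal T_{\bar x}$, put $v=r(x)-r(\bar x)$. Concavity gives $0\ge R(x)\ge v\cdot(x-\bar x)$. The vector $v$ is constant on each class of actions tied at $\bar x$, so summation by parts yields
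$$|R(x)|\le|v\cdot(x-\bar x)|\le|\Delta(x)-\Delta(\bar x)|\,\mu(x).\tag{5}$$
Now let $x\in\mathcal K$. Then $r(x)\cdot(x-\bar x)=r(\bar x)\cdot(x-\bar x)=0$ and $\Phi(x)=\Phi(\bar x)$. Hence
$$\Phi(y)\le\Phi(x)+r(\bar x)\cdot(y-x)\qquad\text{for all }y\in\mathcal X.$$
Differentiating at $x$ along the segment to $y$ gives $v\cdot(y-x)\le0$. Exchanging $x$ and $\bar x$ gives the opposite inequality. Thus $v$ is a constant vector, and $\Delta(x)=\Delta(\bar x)$. By continuity of $\Delta$, (5) now gives $R=o(\mu)$.

*Case (b).* Let $L$ be the space attached to the partition into classes of actions tied at $\bar x$. For $x\in\mathcal T_{\bar x}$ near $\bar x$, let $x'$ be its orthogonal projection on $\bar x+L$. Then $\|x-x'\|=O(\mu(x))$. The gradient $\nabla_L\Phi$ along $L$ vanishes at $x$, so $\nabla_L\Phi(x')=O(\mu(x))$.

The Łojasiewicz inequality [17] states that, if $h$ is real analytic near $0$ and $h(0)=0$, then $|h|^{\vartheta}\le C\|\nabla h\|$ near $0$ for some $\vartheta\in(0,1)$ and $C>0$. Applied on $\bar x+L$, it gives $\Phi(x')-\Phi(\bar x)=o(\mu(x))$. Moreover,
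$$\Phi(x)-\Phi(x')=r(\bar x)\cdot(x-x')+o(\mu(x)),\qquad r(\bar x)\cdot(x'-\bar x)=0.$$
Together these give $R(x)=o(\mu(x))$. ∎

**Remark 1.** Lemma 6 is inspired by [3, Lemma 5], which asserts a similar inequality near non-Nash critical configurations without requiring the ties to persist. That requirement cannot be omitted. For $\Phi=x_3-(x_1-x_2)^2$ and $\bar x=(\frac12,\frac12,0)$, the point $(\frac12+s-s^3,\frac12-s,s^3)$ has lower potential than $\bar x$ for small $s>0$. We therefore use neither that lemma nor the convergence theorem deduced from it.

An *$\eta$-chain* is a finite sequence $x^0,\dots,x^N$ in $\mathcal X$ with $\|x^{h+1}-x^h\|\le\eta$ for all $h$, such that for all $I$ and all $k\le l$,
$$\Gamma_I(x^h)\ge\eta\ \text{ for all }k\le h\le l\quad\Longrightarrow\quad x_I^l\ge x_I^k-\eta.$$
Every segment of an $\eta$-chain is an $\eta'$-chain for all $\eta'\ge\eta$. By (2), if $\theta\le\eta/2$ and $n\ge2/\eta$, the successive values of $X$ on $[0,H]$ form an $\eta$-chain on the event $\mathcal E(\eta,H)$.

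A chain can be arbitrarily long, and it can move freely among almost tied actions. The next lemma shows that the resulting errors do not accumulate.

**Lemma 7.** *Let the game be tame and $\varepsilon>0$. There are $\eta,g>0$ and $J\in\mathbb N$ such that every $\eta$-chain $x^0,\dots,x^N$ has the following properties:*

*(i) $\Phi(x^N)\ge\Phi(x^0)-\varepsilon$;*

*(ii) it can be partitioned into at most $J$ segments, on each of which any two values of $\Delta$ differ by at most $\varepsilon$;*

*(iii) in case (b), if $\|x^N-x^0\|\ge\varepsilon$, then $\Phi(x^N)\ge\Phi(x^0)+g$.*

*Proof.* A *vanishing sequence* is a sequence of $\eta_\ell$-chains with $\eta_\ell\to0$. It *joins* $x$ to $y$ if its first points tend to $x$ and its last points tend to $y$. Write $x\preceq y$ if either $\Phi(x)<\Phi(y)$, or both $\Phi(x)=\Phi(y)$ and $\Delta(x)=\Delta(y)$. Let $\mathcal O_k$ be the relatively open set of points of $\mathcal X$ with at least $k$ distinct rewards. We prove the following by downward induction on $k$:

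$(\mathrm P_k)$ If a vanishing sequence contained in a compact subset of $\mathcal O_k$ joins $x$ to $y$, then $x\preceq y$.

The statement $(\mathrm P_{m+1})$ is vacuous. Assume $(\mathrm P_{k+1})$ and fix $\varepsilon>0$.

*Step 1: leaving a small neighborhood raises the potential.* Fix $\bar x\in\mathcal O_k$ and take $\mathcal K$ from Lemma 6. Choose $\rho>0$ so small that $\mathcal D=\{x\in\mathcal X:\operatorname{dist}(x,\mathcal K)\le2\rho\}$ has three properties:

- the conclusion of Lemma 6 holds on $\mathcal D$;
- every leading set at $\bar x$ is leading throughout $\mathcal D$;
- $\Phi$ and $\Delta$ oscillate by less than $\varepsilon$ on $\mathcal D$, and in case (b) the diameter of $\mathcal D$ is less than $\varepsilon$.

Put $\mathcal T=\mathcal T_{\bar x}\cap\mathcal D$. At a point of $\mathcal D\setminus\mathcal T$, all strict inequalities between rewards at $\bar x$ persist, and some tie is broken. Hence $\mathcal D\setminus\mathcal T\subseteq\mathcal O_{k+1}$.

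We claim that if a vanishing sequence in $\mathcal D$ joins $\bar x$ to $y\notin\mathcal K$, then $\Phi(y)>\Phi(\bar x)$. The leading sets at $\bar x$ have leads bounded away from zero on $\mathcal D$. Therefore every limit, as $\ell\to\infty$, of points of the chains satisfies (4). If $y\in\mathcal T$, the claim follows from Lemma 6.

Suppose that $y\notin\mathcal T$. For each integer $j>1/\operatorname{dist}(y,\mathcal T)$ and all large $\ell$, mark on the $\ell$th chain the successor of the last point at distance less than $1/j$ from $\mathcal T$. Along a diagonal subsequence, the marked points converge to points $z^j$ with $\operatorname{dist}(z^j,\mathcal T)=1/j$. From the $j$th mark onward, the chains lie in the compact set
$$\{x\in\mathcal D:\operatorname{dist}(x,\mathcal T)\ge1/j\}\subseteq\mathcal O_{k+1}.$$
The $(j+1)$th mark comes no later than the $j$th, so $(\mathrm P_{k+1})$ gives $z^{j+1}\preceq z^j\preceq y$.

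Let $z$ be an accumulation point of $(z^j)$. It lies in $\mathcal T$ and satisfies (4). By Lemma 6,
$$\Phi(\bar x)\le\Phi(z)\le\Phi(z^j)\le\Phi(y).$$
If $\Phi(y)=\Phi(\bar x)$, all these values are equal. Then $\Delta(z^j)=\Delta(y)$ for every $j$, and so $\Delta(y)=\Delta(z)$. This forces $y\in\mathcal T$, a contradiction. The claim is proved.

Consequently there is $\eta_{\bar x}\in(0,\rho)$ with the following property. If an $\eta_{\bar x}$-chain starts within $\eta_{\bar x}$ of $\bar x$, then at its first point at distance at least $\rho$ from $\mathcal K$, if there is one, its potential has increased by at least $\eta_{\bar x}$. Indeed, the chain lies in $\mathcal D$ up to that point, so a sequence of counterexamples would have a subsequence contradicting the claim.

*Step 2: covering.* Let $\mathcal F\subseteq\mathcal O_k$ be compact. Cover it by finitely many open balls with centers $\bar x\in\mathcal F$ and radii $\eta_{\bar x}$, and let $\eta_0$ be the smallest radius.

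Split any $\eta_0$-chain in $\mathcal F$ into stages as follows. Choose a ball containing the current point, follow the chain until its distance from the corresponding set $\mathcal K$ is at least the corresponding $\rho$, and start again from there. Each stage lies in one of the sets $\mathcal D$. Each completed stage raises $\Phi$ by at least $\eta_0$. Hence there are at most $1+(\max\Phi-\min\Phi)/\eta_0$ stages. Only the last stage can end with a lower potential than it began with, and the loss is less than $\varepsilon$. This proves (i) and (ii) for chains in $\mathcal F$, for every $\varepsilon>0$.

Suppose next that $|\Delta(x^N)-\Delta(x^0)|\ge\varepsilon$, or, in case (b), that $\|x^N-x^0\|\ge\varepsilon$. Then the first stage is completed. Apply (i), with $\eta_0/2$ in place of $\varepsilon$, to the rest of the chain. For sufficiently small $\eta$, the total gain is at least $\eta_0/2$. This proves (iii) for chains in $\mathcal F$. Together with (i), and since $\varepsilon$ is arbitrary, it also proves $(\mathrm P_k)$.

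At the last step of the induction, $k=1$ and we may take $\mathcal F=\mathcal X$. This gives the lemma. ∎

When the chain consists of the successive values of $X$, the segments in (ii) correspond to time intervals, which we call *phases*.

**Theorem 8.** *Consider a tame game and any imitation rule, and fix $\kappa\ge1$ and $\varepsilon>0$. There are $\theta_0,c,C>0$ such that, for large $n$, the following holds on every $\kappa$-network with $\theta\le\theta_0$ and from every initial profile. With probability at least $1-e^{-cn}$:*

*(i) $\Phi(X(t))\ge\Phi(X(s))-\varepsilon$ for all $0\le s\le t\le e^{cn}$;*

*(ii) $X(t)$ is within $\varepsilon$ of a point of $\mathcal M_{S(t)}\subseteq\mathcal N_{S(t)}$ for all $t\le e^{cn}$ outside a set of measure at most $Cn^2$.*

*Proof.* By compactness, there is $\gamma\in(0,\min\{\varepsilon,1\})$ such that, for every $S$, each $x\in\mathcal X_S$ with $\max_{i,j\in S}\Delta_{ij}(x)\le2m\gamma$ is within $\varepsilon$ of a point of $\mathcal M_S$. Apply Lemma 7 with $\gamma$ in place of $\varepsilon$, obtaining $J$ and $\eta\le\gamma$. Let $\theta_0=\eta/2$.

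For small $c$ and large $n$, the event $\mathcal E(\eta,e^{cn})$ has probability at least $1-e^{-cn}$. On this event the values of $X$ form an $\eta$-chain, which gives (i).

Suppose that $X(t)$ is not within $\varepsilon$ of a point of $\mathcal M_{S(t)}$. Then two actions in $S(t)$ have rewards more than $2m\gamma$ apart, so some set $I$ separating them has $\Gamma_I(X(t))\ge2\gamma$. Its lead is at least $\gamma\ge\eta$ throughout the phase containing $t$. By (3), $t$ lies in the first $3\kappa^2n^2/\beta(\eta)$ time units of this phase. There are at most $J$ phases, which gives (ii). ∎

### B. Convergence to Nash equilibria in bounded time

Theorem 8 allows a useful action to die out, and Example 4 below shows that this can happen. We now show that random initial actions lead to the equilibria of the whole game. For $a>0$, call an initial profile *$a$-random* if the players choose their actions independently and each player chooses each action with probability at least $a$.

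The only further property of the graph that we need is that it has few bottlenecks.

**Lemma 9.** *For every $\kappa\ge1$ and $h>0$ there is $\delta>0$ such that, for large $n$, every active $\kappa$-network has at most $e^{hn}$ sets $B\subseteq V$ with $\partial B\le\delta$.*

*Proof.* Fix an integer $K$, and let $n\ge K$. Each node $u$ selects $\min\{K,d_u\}$ of its links uniformly at random. Let $F$ be the spanning subgraph formed by the selected links.

Every component of $F$ has at least $K$ nodes. This is clear if it contains a node with $d_u\ge K$. Otherwise all its nodes selected all their links, and it is the whole graph.

Node $u$ selects the link $\{u,v\}$ with probability at most $K/d_u\le K\kappa^2nQ_{uv}$. If $\partial B\le\delta$, the expected number of links of $F$ leaving $B$ is therefore at most $2K\kappa^2\delta n$. By Markov's inequality and averaging, there is a realization of $F$ for which at least half of these sets $B$ have at most $4K\kappa^2\delta n$ leaving links.

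Choose a rooted spanning tree in each component of this realization. A set $B$ is determined by the roots it contains and the tree links leaving it. The number of sets with $\partial B\le\delta$ is thus at most
$$2\cdot2^{n/K}\sum_{l\le4K\kappa^2\delta n}\binom nl .$$
It suffices to take first $K$ large and then $\delta$ small. ∎

The next lemma shows that a set of actions which keeps its lead takes over in bounded time.

**Lemma 10.** *Fix $\kappa\ge1$, $a>0$, $\eta\in(0,1)$, and $s\ge0$. There are $H=H(s)\ge s+1$ and $c>0$ such that, for large $n$, the following holds on every active $\kappa$-network with an $a$-random initial profile. With probability at least $1-e^{-cn}$, there is no set $I$ with*
$$\Gamma_I(X(t))\ge\eta\quad\text{and}\quad X_I(t)\le1-\eta\qquad\text{for all }t\in[s,H].\tag{6}$$

*Proof.* It suffices to treat one set $I$. Let $\beta$ and $\sigma$ be as in Lemma 3, and put $q=ae^{-2s/\eta}$ and $b=q\eta/(16\kappa)$.

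Fix $B$ with $|B|\ge\eta n$. Since the total contact rate is at most $n$, at least $\eta n/2$ players $u\in B$ have $\sum_vW_{uv}\le2/\eta$. Independently of the others, each of them starts in $I$ and initiates no contact up to time $s$ with probability at least $q$. By the Chernoff bound,
$$\pi(U_I(s)\cap B)\ge4b$$
with probability at least $1-e^{-q\eta n/16}$.

Let $2h=\min\{q\eta/16,\sigma b\}$. By Lemma 3(i), the following holds for all $t\ge s$, except on an event of probability at most $2e^{-2hn}$:
$$\Gamma_I(X)\ge\eta\text{ on }[s,t]\ \text{ and }\ (t-s)\,\partial B\le b\quad\Longrightarrow\quad U_I(t)\cap B\ne\emptyset.\tag{7}$$
Take $\delta$ from Lemma 9. With probability at least $1-2e^{-hn}$, statement (7) holds simultaneously for all $B$ with $|B|\ge\eta n$ and $\partial B\le\delta$.

Since $\int^\infty dt/t$ diverges, we can choose $H\ge s+1$ with
$$\int_s^H\min\Big\{\delta,\frac b{t-s}\Big\}\,dt>\frac3\beta .$$
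Suppose that $\mathcal E(\eta,H)$ occurs and (6) holds. By (2), some $t\in(s,H]$ satisfies $\partial U_I(t)\le\min\{\delta,b/(t-s)\}$. The set $B=V\setminus U_I(t)$ has $|B|\ge\eta n$ and $\partial B=\partial U_I(t)$, so it violates (7). Hence (6) has exponentially small probability. ∎

We can now prove the main result.

**Theorem 11.** *Consider a tame game and any imitation rule, and fix $\kappa\ge1$ and $a>0$. For every $\varepsilon>0$ there are $T,\theta_0,c>0$ such that, for large $n$, the following holds on every active $\kappa$-network with $\theta\le\theta_0$ and an $a$-random initial profile. With probability at least $1-e^{-cn}$:*

*(i) $\operatorname{dist}(X(t),\mathcal N)\le\varepsilon$ for some $t\le T$;*

*(ii) if $\Phi$ is concave, $\operatorname{dist}(X(t),\mathcal N)\le\varepsilon$ for all $t\in[T,e^{cn}]$.*

*Moreover, consider any sequence of active $\kappa$-networks with $n\to\infty$, $\theta\to0$, and $a$-random initial profiles. The laws of $X$ are tight in the Skorokhod space, and every subsequential limit is concentrated on continuous paths $x(\cdot)$ with*
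$$\lim_{t\to\infty}\operatorname{dist}(x(t),\mathcal N)=0.\tag{8}$$

*Proof.* By compactness, there is $\gamma\in(0,1)$ such that $\operatorname{dist}(x,\mathcal N)\le\varepsilon$ whenever the actions within $2m\gamma$ of the best reward at $x$ carry mass at least $1-2\gamma$. Apply Lemma 7 with $\gamma$ in place of $\varepsilon$, obtaining $J$ and $\eta\le\gamma$. Let $\theta_0=\eta/2$.

Define $t_0=0$ and $t_{k+1}=H(t_k)$, with $H$ from Lemma 10. These times do not depend on the network. Fix an integer $M$. Outside an event of exponentially small probability, $\mathcal E(\eta,t_M)$ occurs and the conclusion of Lemma 10 holds for $s=t_0,\dots,t_{M-1}$.

Suppose that $1\le k<M$ and that $[t_{k-1},t_{k+1}]$ lies in one phase. We claim that
$$\operatorname{dist}(X(t),\mathcal N)\le\varepsilon\qquad\text{for all }t\in[t_k,t_{k+1}].\tag{9}$$
Let $I$ be the smallest set with lead at least $2\gamma$ at time $t_{k-1}$, or let $I=\mathcal A$ if there is none. Throughout the phase, all actions in $I$ are within $2m\gamma$ of the best reward. This proves (9) if $I=\mathcal A$.

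Otherwise, $\Gamma_I(X)\ge\gamma\ge\eta$ throughout the phase. By Lemma 10, $X_I>1-\eta$ at some time in $[t_{k-1},t_k]$. The chain property then gives $X_I\ge1-2\eta$ on $[t_k,t_{k+1}]$, and (9) follows.

Each change of phase excludes at most two values of $k$. Therefore (9) fails for at most $2J-1$ indices $k\in\{0,\dots,M-1\}$. Taking $M=2J$ and $T=t_{2J}$ proves (i).

If $\Phi$ is concave, then $\mathcal N$ is the set of its maximizers. Points near $\mathcal N$ have almost maximal potential, and, by compactness, points with almost maximal potential are near $\mathcal N$. Hence (ii) follows from (i) and Theorem 8(i), both applied with a sufficiently small tolerance.

Finally, $X$ makes jumps of size $2/n$ at total rate at most $n$. So its laws are tight and all limit paths are Lipschitz. By the Skorokhod representation theorem, we may assume that convergence along a subsequence is almost sure and locally uniform. The bound $2J-1$ on the number of failures of (9) passes to the limit for every $M$. Since $t_k\to\infty$, almost every limit path has $\limsup_{t\to\infty}\operatorname{dist}(x(t),\mathcal N)\le\varepsilon$. Letting $\varepsilon\to0$ along a sequence gives (8). ∎

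**Remark 2.** The imbalance enters only through the chain property. Suppose that players never copy a strictly worse action, as in proportional imitation [18]. Then $X_I$ cannot decrease while $I$ is leading, and Theorems 8 and 11 hold without any condition on $\theta$.

### C. Selection of evolutionarily stable states

It remains to show that unstable critical configurations cannot hold the process for long. The proof applies Lemma 7 to a magnified copy of the game.

**Lemma 12.** *Consider a nondegenerate game and a responsive rule, and fix $\kappa\ge1$ and $\alpha>0$. Suppose that $\bar x\in\mathcal Z$ is not evolutionarily stable on its support $S$. There are $\rho_0,g_0>0$ and $b_0\in(0,1)$ such that, for large $n$, the following holds on every $\kappa$-network with $\theta\le n^{-\alpha}$. From every profile with $X(0)\in\mathcal X_S$ and $\|X(0)-\bar x\|\le\rho_0$,*
$$\mathbb P\big(\Phi(X(t))\ge\Phi(X(0))+g_0\text{ for some }t\le3n^3\big)\ge e^{-n^{b_0}} .$$

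*Proof.* We work in the game restricted to $S$, where necessarily $|S|\ge2$. Let $P$ be the first nonzero Taylor term at $\bar x$, and let $p\ge2$ be its degree. Then
$$(x-\bar x)\cdot r(x)=pP(x-\bar x)+O(\|x-\bar x\|^{p+1}),$$
so $P$ is not negative definite. If $P\le0$ everywhere, a nonzero root of $P$ would be a critical point. Hence $P$ takes a positive value.

*Step 1: rescaling.* Let $y^\circ$ be the barycenter of $\mathcal X_S$. The *model game* on $\mathcal X_S$ has potential $\Phi^0(y)=P(2m(y-y^\circ))$ and reward differences $\Delta^0$. It satisfies (b) by Lemma 5.

For small $\rho$, the map $y=y^\circ+(x-\bar x)/(2m\rho)$ sends the ball $\{x\in\mathcal X_S:\|x-\bar x\|\le2\rho\}$ into $\mathcal X_S$. Uniformly on this ball,
$$\Phi(x)=\Phi(\bar x)+\rho^p\big(\Phi^0(y)+O(\rho)\big),\qquad \Delta(x)=\frac{\rho^{p-1}}{2m}\big(\Delta^0(y)+O(\rho)\big).\tag{10}$$
Thus an $\eta$-chain in the ball is mapped to an $O(\rho+\eta\rho^{-p})$-chain of the model game. Set
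$$\nu=\min\Big\{\frac\alpha2,\frac1{2\lambda+2}\Big\},\qquad \eta=n^{-\nu},\qquad \rho_n=\eta^{1/(p+1)}.$$
For $\rho\in[\rho_n,\rho_0]$, the rescaled tolerance is $O(\rho_0)$. We take $\rho_0$ small enough for the applications of Lemma 7 and (10) below, and so that $2\rho_0<\min_{i\in S}\bar x_i$.

Since $\beta(\eta)\eta n\ge c_0\sqrt n$, the event $\mathcal E(\eta,n^3)$ has probability at least $1/2$ for large $n$. On this event the values of $X$ up to time $n^3$ form an $\eta$-chain.

*Step 2: rounds.* A *round* starts at a point $x$ with $\rho=\|x-\bar x\|\in[\rho_n,\rho_0]$, and ends when $\|X-x\|\ge\rho/2$ for the first time. During it, $\rho/4\le\|X-\bar x\|\le2\rho$, and all actions of $S$ are in use. We run rounds consecutively until one ends at a distance from $\bar x$ outside $[\rho_n,\rho_0]$.

Work on $\mathcal E(\eta,n^3)$, up to time $n^3$. A completed round has rescaled displacement at least $1/(4m)$. By Lemma 7(iii) for the model game and by (10), it raises $\Phi$ by at least $g_1\rho^p$, for a constant $g_1>0$. So the number of completed rounds is $O(\rho_n^{-p})=O(n^{1/4})$.

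Since $P$ has no nonzero critical point, there is $\gamma>0$ such that, at every point of the rescaled annulus, some set has lead at least $3\gamma$ in the model game. By Lemma 7(ii), a round splits into a bounded number of intervals, on each of which one set has model lead at least $2\gamma$. By (10), its true lead is at least $\gamma\rho^{p-1}/(2m)\ge\eta$. By (3), a round therefore lasts $O(n^2/\beta(\eta))=O(n^{5/2})$.

Hence the rounds terminate before time $n^3$, and each of them raises $\Phi$. If they terminate at distance greater than $\rho_0$, the last one started at distance at least $\rho_0/2$. The total gain is then at least $g_0=g_1(\rho_0/2)^p$.

*Step 3: leaving the inner ball.* It remains to treat the case in which the process starts, or the rounds terminate, at distance less than $\rho_n$ from $\bar x$.

By homogeneity, there is $w$ with $P(w)>1+\max_{\|z\|\le1}P(z)$. Let $x^+\in\mathcal X_S$ have entries in $\frac1n\mathbb Z$ and lie within $O(1/n)$ of $\bar x+\rho_nw$. For large $n$, the value $\Phi(x^+)$ exceeds all values of $\Phi$ on $\mathcal X_S$ within $\rho_n$ of $\bar x$. In particular, $\rho_n<\|x^+-\bar x\|\le\rho_0$.

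Mass $1/n$ can be transferred between any two actions in use by at most $m-1$ switches. To see this, call two actions adjacent if some link joins players using them. The resulting graph on the actions in use is connected. Take a shortest path $i_0,\dots,i_l$ between the two actions, and links $\{u_k,v_k\}$ with $u_k$ using $i_{k-1}$ and $v_k$ using $i_k$. Let $u_k$ copy $v_k$, in the order $k=1,\dots,l$. The players changed before step $k$ originally used $i_0,\dots,i_{k-2}$, so $u_k$ and $v_k$ are still unchanged at that step. The net effect is a transfer from $i_0$ to $i_l$.

Thus $x^+$ can be reached by $O(n\rho_n)$ prescribed switches. In a time interval of length $1/n$, a prescribed contact is the only contact, and is accepted, with probability at least $f_{\min}/(e\kappa n^2)$. Here $f_{\min}=\min_{i,j,x}f_{ij}(x)>0$. So $x^+$ is reached within one time unit with probability at least $\exp(-O(n\rho_n\log n))$.

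Now apply Step 2 again from $x^+$. By the choice of $x^+$, rounds that raise $\Phi$ cannot terminate in the inner ball. By the strong Markov property, the required gain occurs by time $2n^3+1$ with probability at least $\frac14\exp(-O(n\rho_n\log n))$. Any $b_0\in(1-\nu/(p+1),1)$ therefore works. ∎

**Theorem 13.** *Consider a nondegenerate game and a responsive rule, and fix $\kappa\ge1$ and $\alpha,\varepsilon>0$. There are $b\in(0,1)$ and $c>0$ such that, for large $n$, the following holds on every $\kappa$-network with $\theta\le n^{-\alpha}$ and from every initial profile. With probability at least $1-e^{-cn}$, there is a point $\bar x\in\mathcal Z$, evolutionarily stable on its support, such that*
$$S(t)=\operatorname{supp}\bar x\quad\text{and}\quad\|X(t)-\bar x\|\le\varepsilon\qquad\text{for all }t\in[e^{n^b},e^{cn}].$$

*Proof.* Call a point of $\mathcal Z$ *stable* if it is evolutionarily stable on its support. Integration along rays shows that such a point is a strict local maximizer of $\Phi$ on the face of its support. Since $\mathcal Z$ is finite, the constants $\rho_0,g_0,b_0$ of Lemma 12 can be taken common to all other points of $\mathcal Z$.

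Decrease $\varepsilon$ so that it is smaller than every positive entry of a point of $\mathcal Z$, and so that each stable point is the unique maximizer on its face within distance $2\varepsilon$. Choose $\omega\in(0,g_0/2]$ such that, for each stable $\bar x$ with support $S$,
$$\Phi(x)\le\Phi(\bar x)-3\omega\qquad\text{if }x\in\mathcal X_S\text{ and }\varepsilon\le\|x-\bar x\|\le2\varepsilon.\tag{11}$$
Choose a positive $\varepsilon'\le\min\{\varepsilon,\rho_0\}$ such that $\Phi$ varies by at most $\omega$ over distance $\varepsilon'$.

Let $\mathcal G$ be the event that $\Phi(X)$ never falls more than $\omega$ below an earlier value up to time $e^{cn}$. By Theorem 8(i), for small $c$ its complement has exponentially small probability.

Say that the process is *captured* at time $t$ if $X(t)$ is within $\varepsilon'$ of a stable point with support $S(t)$. By (11), on $\mathcal G$ a captured process stays within $\varepsilon$ of that point until time $e^{cn}$, and so keeps its support. It suffices to show that capture occurs by time $e^{n^b}$.

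Divide time into windows of length $4n^3$. Call a window *successful* if the process is captured at some time in it, or if $\Phi(X)$ rises by at least $2\omega$ between two of its times. Apply Theorem 8(ii) at the start of a window. With probability at least $1/2$, within time $n^3$ the process is within $\varepsilon'$ of a point of $\mathcal M_{S(t)}$. By nondegeneracy, this point has support exactly $S(t)$. Either it is stable, or Lemma 12 applies. Hence, given the past, each window is successful with probability at least $\frac12e^{-n^{b_0}}$.

On $\mathcal G$, each rise by $2\omega$ increases the running maximum of $\Phi(X)$ by at least $\omega$. So at most $M=\lfloor(\max\Phi-\min\Phi)/\omega\rfloor$ windows before time $e^{cn}$ contain such a rise.

Fix $b\in(b_0,1)$. Splitting the windows before time $e^{n^b}$ into $M+1$ groups, we see that the probability of at most $M$ successes is bounded by
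$$(M+1)\Big(1-\tfrac12e^{-n^{b_0}}\Big)^{\lfloor e^{n^b}/(4n^3(M+1))\rfloor},$$
which is at most $e^{-n}$ for large $n$. Outside this event and the complement of $\mathcal G$, the process is captured by time $e^{n^b}$. Decreasing $c$ completes the proof. ∎

## IV. Examples

### A. Linear and polynomial reward games

If $r(x)=Rx$ with $R$ symmetric, the potential is $\frac12x^TRx$. By Lemma 5, the game is nondegenerate for almost every such $R$. Pure coordination games have convex potentials and are always tame. Nondegeneracy also permits critical points of higher order, as in the next example.

**Example 3 (The game simulated in [4]).** There are two actions, with
$$r_1(x)-r_2(x)=(3-4x_1)(4x_1-1)^2 .$$
The critical configurations have $x_1\in\{0,\frac14,\frac34,1\}$. The game is nondegenerate, because the rewards differ at the vertices and every nonzero form of degree at least two in one variable is nonsingular. The only interior evolutionarily stable state has $x_1=\frac34$.

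Use the arctangent rule with node-based contacts, and let $X_1(0)\in[a,1-a]$ for a fixed $a>0$. Both vertices are strict local minima of $\Phi$, so on the event of Theorem 8(i), with a small tolerance, neither action dies out. By Theorem 13 and Example 2, with probability tending to one,
$$|X_1(t)-\tfrac34|\le\varepsilon\qquad\text{for all }t\in[e^{n^b},e^{cn}].$$
This holds on the square grid and on Erdős–Rényi graphs with a fixed link probability, which are the two families simulated in [4].

### B. Congestion games

Let $r(x)=A^T\psi(Ax)$, where $A$ is the resource–action incidence matrix and each resource reward $\psi_k$ is a nonincreasing Lipschitz function of the load on resource $k$. The potential is concave. Hence Theorem 11(ii) applies, whether or not the equilibrium is unique or fully supported.

For instance, take link-based contacts and an $a$-random initial profile. A single time $T$ then suffices to reach a given accuracy on all large connected graphs that are regular or planar, including rings, grids, and trees. The next example shows that the assumption on the initial profile cannot be dropped.

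**Example 4 (Loss of an equilibrium action).** Let
$$r_1=\tfrac12-x_1,\qquad r_2=-x_2,\qquad r_3=-x_3 .$$
The unique Nash equilibrium is $(\frac23,\frac16,\frac16)$. Fix any imitation rule, and let $0<\zeta<\beta(1/8)/100$. On a ring with $W_{uv}=1/2$, assign actions $1,3,1,2$ to four consecutive arcs of lengths $n/8$, $\zeta n$, $n/8$, and $(3/4-\zeta)n$, up to rounding.

The number of links joining different actions never increases, so switches occur at rate at most $4$. With probability tending to one, there are at most $n/20$ switches by time $n/100$. As long as this bound holds, both arcs of action $1$ survive. Moreover, $X$ stays within $1/8$ of $(\frac14,\frac34,0)$, so $r_1-r_3\ge1/8$.

During this period the length of the arc of action $3$ has drift at most $-\beta(1/8)$ until it vanishes, and its martingale part has variance $O(n)$. Hence action $3$ is extinct by time $n/100$ with probability tending to one. From then on, $X$ is at distance at least $1/3$ from the Nash equilibrium.

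If the actions are instead assigned independently with the same proportions, Theorem 11 shows that the population comes near the equilibrium in bounded time and stays there for an exponentially long time.

## V. Conclusion and Further Work

For tame potential games and nearly balanced contacts, imitation does not need a well-mixed population. On active networks, independent initial actions of full support lead near a Nash equilibrium in a time that does not depend on the graph. For nondegenerate games, responsive rules, and polynomially small imbalance, connectivity suffices for exponentially long permanence near an evolutionarily stable state of the game restricted to the surviving actions.

Several questions remain open. The time $T$ in Theorem 11 is obtained by compactness, and we have no explicit bound on it. We do not know whether the settling time $e^{n^b}$ in Theorem 13 can be replaced by a polynomial. Finally, our results do not cover games that are not tame, directed networks, or strongly imbalanced contacts combined with rules that sometimes copy worse actions.

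## Appendix

*Proof of Lemma 3.* Write $U=U_I$ and $Y_B=\pi(U\cap B)$, and let $\mathcal L$ be the generator of the process. Consider a profile with $\Gamma_I(X)\ge\eta$.

Take a link inside $B$ between a player $u$ using $j\notin I$ and a player $v$ using $i\in I$. Both $\sigma n\pi_u$ and $\sigma n\pi_v$ are at most $\beta/4$, and $e^z-1\le z+z^2$ for $|z|\le1$. So the contribution of this link to $e^{\sigma nY_B}\mathcal Le^{-\sigma nY_B}$ is
$$
\begin{aligned}
&W_{uv}f_{ji}(e^{-\sigma n\pi_u}-1)+W_{vu}f_{ij}(e^{\sigma n\pi_v}-1)\\
&\qquad\le\sigma nQ_{uv}\Big(f_{ij}-f_{ji}+\frac\beta2\Big)\le-\frac\beta2\,\sigma nQ_{uv}.
\end{aligned}
$$
A link $\{u,v\}$ leaving $B$ contributes at most $2\sigma nQ_{uv}$. All other links contribute nothing.

Let $s$ be a finite stopping time, and define
$$D(t)=Y_B(t)-Y_B(s)+2(t-s)\,\partial B-\frac\beta2\int_s^tQ(U\cap B,B\setminus U)\,dt'.$$
By the bounds above, $e^{-\sigma nD(t)}$ is a supermartingale when stopped at the first time $t\ge s$ with $\Gamma_I(X(t))<\eta$. By the maximal inequality, the conditional probability, given the past at time $s$, that $D$ falls below $-b$ by that time is at most $e^{-\sigma bn}$. This proves (i).

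For (ii), take $B=V$ and $b=\eta/2$. Let $s$ range over $0$ and the contact times up to $H$; the expected number of these times is at most $1+nH$. A union bound over these times and over $I$ gives an event $\mathcal E(\eta,H)$, of the stated probability, on which
$$\pi(U_I(t))-\pi(U_I(s))\ge\frac\beta2\int_s^t\partial U_I\,dt'-\frac\eta2\tag{12}$$
whenever $\Gamma_I(X)\ge\eta$ throughout $[s,t]$. The inequality extends to every $s\le H$. Indeed, moving $s$ back to the preceding contact time, or to $0$, leaves the profile unchanged and can only increase the integral.

Since $|X_I-\pi(U_I)|\le\theta/2$ and $0\le\pi(U_I)\le1$, inequality (12) implies (2). If $S(t)$ meets both $I$ and its complement, then $U_I$ is a nonempty proper subset of $V$ throughout $[s,t]$. Connectivity gives $\partial U_I\ge1/(\kappa^2n^2)$ on this interval, and (3) follows. ∎

*Proof of Lemma 5.* We regard potentials as polynomials on the affine hull of $\mathcal X$. Suppose that the part $P$ of highest degree is nonsingular, and let $L\ne\{0\}$ be attached to a partition of $\mathcal A$.

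For fixed $x$ and $w$, consider the equations $\nabla_L\Phi(x+z)=w$, with $z$ in the complexification of $L$. Their parts of highest degree are $\nabla_LP(z)$, which have no common nonzero root. So the homogenized equations have no solution at infinity. A projective variety of positive dimension meets every hyperplane, hence the solution set is finite. Taking $w=0$ and the partition into classes of actions tied at $\bar x$ shows that $\mathcal C_{\bar x}$ is finite; if $L=\{0\}$, it is a single point. This proves (b). Taking the partition into $S$ and singletons shows that each $\mathcal M_S$ is finite, and hence so is $\mathcal Z$.

The forms of degree $p$ on $L$ with a nonzero complex critical point make up an algebraic set, the zero set of the discriminant. It is proper, since it omits the sum of the $p$th powers of the coordinates in a basis of $L$. Restriction of forms to $L$ is surjective, and there are finitely many partitions. Hence almost every polynomial of degree at most $p$ has a nonsingular part of degree $p$.

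Fix such a polynomial $\Phi$. By Fubini's theorem, it suffices to show that $\Phi(x)+v\cdot x$ is nondegenerate for almost every $v\in\mathbb R^{\mathcal A}$. Its finitely many critical configurations with support $S$ depend only on $(v_i)_{i\in S}$. For each choice of these entries, a tie with an action $j\notin S$ occurs for only finitely many values of $v_j$.

Finally, let $L\ne\{0\}$ be attached to a partition of $S$. The determinant of the Hessian of $\Phi$ along $L$ is a polynomial on the affine hull of $\mathcal X_S$. It is not identically zero. Otherwise the constant rank theorem would give an infinite fiber of $\nabla_L\Phi$ on a translate of $L$, contrary to the first part of the proof. Its zero set therefore has measure zero. So does the image of this set under the gradient of $\Phi$ along the face, which is a polynomial map between spaces of equal dimension.

Thus, for almost every $v$, none of these determinants vanishes at a critical configuration with support $S$. The quadratic Taylor term at each such configuration is then nonsingular. ∎

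## References

[1] J. W. Weibull, *Evolutionary Game Theory*. MIT Press, 1995.

[2] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[3] L. Zino, G. Como, and F. Fagnani, "On imitation dynamics in potential population games," in *Proc. 56th IEEE Conference on Decision and Control*, 2017, pp. 757–762. arXiv:1709.04748.

[4] L. Zino, G. Como, and F. Fagnani, "On stochastic imitation dynamics in large-scale networks," in *Proc. European Control Conference*, 2018. arXiv:1803.02265.

[5] G. Como, F. Fagnani, and L. Zino, "Imitation dynamics in population games on community networks," *IEEE Transactions on Control of Network Systems*, vol. 8, no. 1, pp. 65–76, 2021.

[6] A. Govaert, L. Zino, and E. Tegling, "Population games on dynamic community networks," arXiv:2203.00371, 2022.

[7] F. Fagnani and L. Zino, "Diffusion of innovation in large scale graphs," *IEEE Transactions on Network Science and Engineering*, vol. 4, no. 2, pp. 100–111, 2017.

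[8] G. E. Kreindler and H. P. Young, "Rapid innovation diffusion in social networks," *Proceedings of the National Academy of Sciences*, vol. 111, pp. 10881–10888, 2014.

[9] I. Arieli, Y. Babichenko, R. Peretz, and H. P. Young, "The speed of innovation diffusion in social networks," *Econometrica*, vol. 88, no. 2, pp. 569–594, 2020.

[10] M. Benaïm and J. W. Weibull, "Deterministic approximation of stochastic evolution in games," *Econometrica*, vol. 71, no. 3, pp. 873–903, 2003.

[11] E. Lieberman, C. Hauert, and M. A. Nowak, "Evolutionary dynamics on graphs," *Nature*, vol. 433, pp. 312–316, 2005.

[12] A. McAvoy and C. Hauert, "Structural symmetry in evolutionary games," *Journal of the Royal Society Interface*, vol. 12, 2015. arXiv:1509.03777.

[13] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph, 2002, ch. 14.

[14] C. Conley, *Isolated Invariant Sets and the Morse Index*. American Mathematical Society, 1978.

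[15] D. R. Karger, "Minimum cuts in near-linear time," *Journal of the ACM*, vol. 47, no. 1, pp. 46–76, 2000.

[16] W. H. Sandholm, "Potential games with continuous player sets," *Journal of Economic Theory*, vol. 97, no. 1, pp. 81–108, 2001.

[17] S. Łojasiewicz, *Ensembles semi-analytiques*. IHÉS lecture notes, 1965.

[18] K. H. Schlag, "Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits," *Journal of Economic Theory*, vol. 78, no. 1, pp. 130–156, 1998.
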